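# AN INVERSE SQUARE LAW FOR MARKOV MESH APPROXIMATION OF CRITICAL ISING IMAGES

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov mesh of range $r$ generates an image one site at a time, consulting only earlier sites within distance $r$. We determine how the cost of estimating an Ising partition function from such a mesh depends on $r$. For the critical zero-field model on an $M\times N$ lattice with free boundary, and $r$ at most a fixed fraction of $\min(M,N)$, the best mesh needs $\exp\{\Theta(MN/r^2)\}$ independent samples at fixed accuracy and confidence. Its relative entropy per site is $\Theta(r^{-2})$. These statements hold for every deterministic order of scanning the sites, with constants independent of the order. The upper bounds are attained by explicit meshes. They also hold for all ferromagnetic couplings not exceeding the critical one and all external fields, and therefore cover images observed through memoryless noise.

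## 1. Introduction

The likelihood of a Gibbs random field (GRF) image involves partition functions that usually have to be estimated. One method draws samples from a *Markov mesh*, a causal model that is easy to simulate, and reweights them [1]–[3]. Potamianos and Goutsias [1] showed that its cost is exponential in the image size, with a *complexity coefficient* given by a divergence rate between the GRF and the mesh. They compared this coefficient numerically for three meshes, each consulting at most three neighbors in a raster scan. This raises two questions. How fast does the best coefficient decrease when the mesh may look a distance $r$ away? Can a better scan improve that rate?

Away from criticality, related finite-window approximations converge exponentially. This is known under strong spatial mixing [4], [5], and for the pressure of the planar Potts model at every noncritical temperature [6]. At criticality, cutting the image into independent $r\times r$ blocks gives a coefficient $O(1/r)$. We know of no better upper bound, and of no power-law lower bound. Simulations of a single line of critical spins show entropy errors inversely proportional to the window length [7]. In recent work on autoregressive samplers, the choice of order is studied in [8], and the memory needed for an *exact* representation, counted in scan steps, is determined in [9].

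We answer both questions for the critical Ising model, which is the model GRF2 of [1] at its critical temperature. On lattices large compared with $r$, the best coefficient is of order $r^{-2}$, and the choice of a deterministic scan changes it by at most a constant factor. Section 2 gives the notation and the known results that we use. Section 3 proves the upper bound, and Section 4 the lower bound. Section 5 derives consequences for likelihood estimation and image coding, and Section 6 concludes.

## 2. Ising Images and Markov Meshes

Let $\Lambda\subset\mathbb Z^2$ be an $M\times N$ rectangle with spins $h_x\in\{-1,+1\}$, and let

$$\pi(\mathbf h)=\frac{A(\mathbf h)}{Z},\qquad A(\mathbf h)=\exp\Big\{\sum_{x\sim y}J_{xy}h_xh_y+\sum_x g_xh_x\Big\},\tag{1}$$

where the first sum runs over nearest-neighbor edges of $\Lambda$. Put $\beta_c=\frac12\ln(1+\sqrt2)$. We call the GRF *admissible* if $0\le J_{xy}\le\beta_c$, the real fields $g_x$ being arbitrary. We call it *critical* if $J\equiv\beta_c$ and $g\equiv0$.

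Suppose that an admissible image is observed through a memoryless channel with positive transition probabilities. The channel only changes the fields. Hence, up to a known factor, the likelihood of any observation is a ratio of two admissible partition functions.

Distances are in the maximum norm, and $B_s(o)$ is the box of radius $s$ about $o$. Sums and conditionings involve only sites of $\Lambda$. The symbol $\mathbf E$ denotes expectation under $\pi$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

A *scan* is any deterministic total order $\prec$ on $\Lambda$. For an integer $r\ge1$, let $W_r(x)=\{y\in B_r(x):y\prec x\}$. A *Markov mesh of range $r$* is a law $P$ that, following the scan, sets $h_x=+1$ with a probability $\tau_x\in(0,1)$ depending only on $x$ and the spins in $W_r(x)$. With $w=\pi/P$, the estimator and complexity coefficient of [1] are

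$$Z_P(K)=\frac1K\sum_{k=1}^K\frac{A(\mathbf H_k)}{P(\mathbf H_k)},\qquad D_{IS}(\pi,P)=\frac1{MN}\ln\mathbf E_P[w^2],\tag{2}$$

where the $\mathbf H_k$ are independent samples from $P$. We also write

$$D_{KL}(\pi,P)=\frac1{MN}\mathbf E[\ln w],\qquad n_r=\lceil M/r\rceil\lceil N/r\rceil .$$

Let $\mathcal F_x$ be generated by the spins before $x$, and let $m_x=\pi(h_x=+\mid\mathcal F_x)$. For real $u$, put

$$\gamma_x(u)=m_x^{1+u}\tau_x^{-u}+(1-m_x)^{1+u}(1-\tau_x)^{-u}.$$

Successive conditioning gives $\mathbf E[w^u/\prod_x\gamma_x(u)]=1$. By the Cauchy–Schwarz inequality,

$$\mathbf E_P[w^{1+u/2}]=\mathbf E[w^{u/2}]\le\Big(\mathbf E\prod_x\gamma_x(u)\Big)^{1/2}.\tag{3}$$

Both main theorems will follow from (3).

We use freely the FKG and Griffiths inequalities, monotonicity in fields and boundary conditions, and the random-cluster representation [10]. The FKG lattice condition passes to marginals [11]. We also need four published results.

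**(F1)** [12, Theorem 1.1] In a ferromagnetic Ising model on a finite graph, change the prescribed spins on a set from all $-$ to all $+$. The resulting increase in the mean of any other spin is largest when all external fields vanish.

**(F2)** [13] Contract $B_s(o)$ to one vertex and $\mathbb Z^2\setminus B_{2s}(o)$ to another. The critical zero-field correlation of these two vertices is at most an absolute constant $\kappa<1$. This is the random-cluster annulus crossing bound, expressed in spins.

**(F3)** (See [13].) For the critical GRF and $x\ne y$, we have $\mathbf E[h_xh_y]\le C|x-y|^{-1/4}$. If $B_{2|x-y|}(x)\subset\Lambda$, also $\mathbf E[h_xh_y]\ge c|x-y|^{-1/4}$. With $+$ spins outside $B_s(x)$, the mean of $h_x$ is at most $Cs^{-1/8}$.

**(F4)** [14, Theorem 1] Consider a positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries. If $2n\times8n$ rectangles are crossed the short way with probability bounded below, then the same is true the long way.

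The following mixing estimate is known in zero field, and related estimates with fields appear in [15].

**Lemma 1:** *There is an absolute $\rho<\infty$ with the following property. In an admissible GRF, fix the spins on any set $S\subset B_{2s}(o)$. The laws of the spins in $B_s(o)\setminus S$, given any two configurations outside $B_{2s}(o)$, have likelihood ratio at most $\rho$.*

*Proof:* Let $\mu(a,b)$ be the joint law of the spins on $U=B_s(o)\setminus S$ and $V=\Lambda\setminus B_{2s}(o)$. We may assume that both sets are nonempty. The lattice condition gives

$$0\le G(a,b):=\ln\frac{\mu(a,b)\,\mu(-,-)}{\mu(a,-)\,\mu(-,b)}\le G(+,+).$$

Since $\mu(a,b)$ is $e^{G(a,b)}$ times a function of $a$ times a function of $b$, the required ratio is at most $e^{2G(+,+)}$.

Absorb the spins on $S$ into the fields, and contract $U,V$ to vertices $u,v$. Their joint law is proportional to $\exp(J'h_uh_v+\alpha h_u+\alpha'h_v)$, where $4J'=G(+,+)$. Add the field $-\alpha$ at $u$. The mean of $h_u$ given $h_v=\pm$ is then $\pm\tanh J'$. By (F1), the Griffiths inequality and (F2), $\tanh J'\le\kappa$. Thus $\rho=((1+\kappa)/(1-\kappa))^4$ works. ∎

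By Bayes' rule, conditioning on spins inside $B_s(o)$ also changes probabilities outside $B_{2s}(o)$ by a factor between $1/\rho$ and $\rho$.

## 3. Meshes Attaining the Inverse Square Rate

In this section, the GRF is admissible and the scan is arbitrary.

### A. Boundary Influences.

Let $m_r^\pm(x)$ be the probability that $h_x=+$, given the spins in $W_r(x)$, when every spin outside $B_r(x)$ is set to $\pm$. Define

$$I_r(x)=[m_r^-(x),m_r^+(x)],\qquad \omega_r(x)=m_r^+(x)-m_r^-(x).$$

These depend only on the spins in $W_r(x)$. By monotonicity, the intervals $I_r(x)$ decrease with $r$, and all contain $m_x$. Moreover,

$$\omega_{4r}(x)\le(1-1/\rho)\,\omega_r(x).\tag{4}$$

To see this, fix the spins in $W_{4r}(x)$. By Lemma 1, the two boundary conditions outside $B_{4r}(x)$ induce laws on $B_{2r}(x)\setminus B_r(x)$ at total variation distance at most $1-1/\rho$. The numbers $m_{4r}^\pm(x)$ are the means, under these two laws, of one function with values in $I_r(x)$.

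Two natural meshes satisfy $\tau_x\in I_r(x)$. The mesh $P_r^*$ uses the conditional law of $h_x$ under $\pi$, given the spins in $W_r(x)$. The mesh $P_r^{**}$ uses the same conditional law, computed after deleting all edges leaving $B_r(x)$, and so requires only a calculation inside that box. They are range-$r$ analogues of $P^*$ and $P^{**}$ in [1].

To accommodate large fields, put $v_x=\cosh^{-2}g_x$. Under any conditioning on other spins, the probabilities of $h_x=\pm$ are within a factor $e^{8\beta_c}$ of $e^{\pm g_x}/(2\cosh g_x)$. Let $p,p'$ be the parameters of two Bernoulli laws within these bounds, and let $d(p\|p')$ be their relative entropy. Their likelihood ratio lies in a fixed compact subset of $(0,\infty)$, so Taylor's theorem gives

$$c\,\frac{(p-p')^2}{v_x}\le d(p\|p')\le C.\tag{5a}$$

For the same reason,

$$\gamma_x(u)\le\exp\{C_u\,\omega_r(x)^2/v_x\}\qquad\text{if }\tau_x\in I_r(x).\tag{5b}$$

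We next show that forgetting part of the past can only increase the average influence of the boundary.

**Lemma 2:** *Let $x\in D\subset B_R(x)$, and let $W\subset D$ consist of sites before $x$. Let $\mathcal H$ be generated by $h_W$ and by the spins on any fixed set outside $D$. Then*

$$\mathbf E[\omega_R(x)\mid\mathcal H]\le\pi(h_x=+\mid h_W,+\text{ outside }D)-\pi(h_x=+\mid h_W,-\text{ outside }D).$$

*Proof:* Let $f^\pm$ be the probability that $h_x=+$, given all earlier spins in $D$ and $\pm$ outside $D$. Monotonicity gives $\omega_R(x)\le f^+-f^-$, and both $f^\pm$ are increasing functions of the spins in $D$. Given $h_W$, replacing the conditioning outside $D$ by $+$ raises the mean of $f^+$. Replacing it by $-$ lowers the mean of $f^-$. The two new means are the probabilities on the right side. ∎

### B. The Total Influence in a Box.

The main estimate says that the squared influences at scale $r$, summed over a box of the same scale, have bounded mean.

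**Lemma 3:** *There is an absolute $b<\infty$ such that, for all $r,o$ and all sites $z$,*

$$\mathbf E\Big[\sum_{x\in B_r(o),\ x\succeq z}\omega_r(x)^2/v_x\ \Big|\ \mathcal F_z\Big]\le b.\tag{6}$$

*Proof:* Let $b(r)$ be the supremum of the left side over lattices, admissible GRFs, scans, $o$, $z$, and configurations. By (5a), $b(r)\le Cr^2$.

Let $\mu=\pi(\cdot\mid\mathcal F_z)$ and $D=B_{4r}(o)$. Define $\mu^\pm$ by keeping the prescribed spins inside $D$ and setting all spins outside $D$ to $\pm$. For $x\in B_{2r}(o)$ with $x\succeq z$, let $p_x,p_x^\pm$ be the probabilities of $h_x=+$ under $\mu,\mu^\pm$, given the earlier spins in $B_{2r}(o)$.

By the chain rule, $\mathbf E_\mu\sum_x d(p_x\|p_x^\pm)$ is the relative entropy of the marginals of $\mu$ and $\mu^\pm$ on $B_{2r}(o)$. By Lemma 1, it is at most $\ln\rho$. Hence (5a) gives

$$\mathbf E_\mu\sum_x(p_x^+-p_x^-)^2/v_x\le C.\tag{7}$$

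Now take $x\in B_r(o)$ with $x\succeq z$. Let $\mathcal H_x$ be generated by $\mathcal F_z$ and the spins before $x$ in $B_{2r}(o)$. The variable $\omega_r(x)$ is $\mathcal H_x$-measurable and dominates $\omega_{5r}(x)$. Since $D\subset B_{5r}(x)$, Lemma 2 yields

$$\mathbf E[\omega_{5r}(x)^2\mid\mathcal H_x]\le\omega_r(x)\,\mathbf E[\omega_{5r}(x)\mid\mathcal H_x]\le\omega_r(x)\,(p_x^+-p_x^-).$$

Divide by $v_x$, sum over these $x$, and average under $\mu$. By (7) and Cauchy–Schwarz, the result is at most $C\sqrt{b(r)}$. A box of radius $5r$ is covered by 25 boxes of radius $r$, so

$$b(5r)\le25\,C\sqrt{b(r)}.$$

The sequence $b(5^k)$ is therefore bounded. Finally, $b(r)\le25\,b(5^k)$ for $5^k\le r<5^{k+1}$. ∎

Because (6) is uniform in the scan, we can strengthen it by changing the scan. Put

$$\Omega_o=\sum_{x\in B_r(o)}\omega_r(x)^2/v_x.$$

This is a function of the spins in $B_{2r}(o)$. It is unchanged if we move all sites outside $B_{2r}(o)$ to the front of the scan. Do so, and bound $\Omega_o^k$ by $k!$ times the sum of products over $x_1\preceq\dots\preceq x_k$. Applying (6) successively, starting with the last index, gives

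$$\mathbf E[\Omega_o^k\mid\text{spins outside }B_{2r}(o)]\le k!\,b^k.\tag{8}$$

This last step is Khas'minskii's moment argument.

**Lemma 4:** *For every $\lambda>0$,*

$$\mathbf E\exp\Big\{\lambda\sum_{x\in\Lambda}\omega_r(x)^2/v_x\Big\}\le\exp\{C_\lambda n_r\}.$$

*Proof:* Tile $\Lambda$ by at most $n_r$ boxes $B_r(o)$. Divide them into four classes, so that the boxes $B_{2r}(o)$ in each class are disjoint. By (8), $e^{\Omega_o/(2b)}$ has conditional mean at most 2 given the spins outside $B_{2r}(o)$. Within a class, we can therefore integrate out these factors one at a time. Hölder's inequality over the four classes proves the claim for $\lambda=1/(8b)$.

For general $\lambda$, choose $j\ge0$ with $\lambda(1-1/\rho)^{2j}\le1/(8b)$. If $r\ge4^j$, put $r'=\lfloor r/4^j\rfloor$. Then (4) gives $\lambda\omega_r^2\le\omega_{r'}^2/(8b)$, while $n_{r'}\le4\cdot16^jn_r$. If $r<4^j$, use $\omega_r(x)^2/v_x\le C$ and $MN\le16^jn_r$. ∎

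Combining (3), (5b) and Lemma 4, with $u=2(t-1)$, proves our first result.

**Theorem 1:** *Let $\pi$ be admissible, let the scan be arbitrary, and let $r\ge1$. Let $P$ be $P_r^*$, $P_r^{**}$, or any other mesh that always satisfies $\tau_x\in I_r(x)$. For every real $t$,*

$$\mathbf E_P[w^t]\le\exp\{C_tn_r\},\tag{9}$$

*where $C_t$ depends only on $t$. In particular, $D_{IS}(\pi,P)\le C/r^2$ whenever $r\le\min(M,N)$.*

## 4. A Lower Bound for Every Mesh and Every Scan

In this section the GRF is critical, so $v_x=1$. Fix $r$, and let $\mathcal G_x$ be generated by the spins in $W_r(x)$.

We shall compare two sums over a box of radius $\ell r$. Both involve the squared conditional covariance of a spin with a distant normalized magnetization. When we condition on the whole past, the sum is bounded. When we condition only on $\mathcal G_x$, it is at least $c\ell^{7/4}$. The window must therefore omit information that matters.

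We use the following identity. For a function $X$ of the image, let $\Delta_xX=\mathbf E[X\mid\mathcal F_x,h_x]-\mathbf E[X\mid\mathcal F_x]$. Since $h_x$ is binary,

$$\mathbf E[(\Delta_xX)^2\mid\mathcal F_x]=\frac{\mathbf{Cov}(h_x,X\mid\mathcal F_x)^2}{\mathbf{Var}(h_x\mid\mathcal F_x)},\qquad c\le\mathbf{Var}(h_x\mid\mathcal F_x)\le1.\tag{10}$$

Also, $\sum_x\mathbf E(\Delta_xX)^2=\mathbf{Var}\,X$.

### A. No Scan Avoids Boundary Influence.

**Lemma 5:** *There is an absolute integer $L$ such that, whenever $B_{Ls}(o)\subset\Lambda$,*

$$\sum_{x\in B_{Ls}(o)}\mathbf E\,\omega_s(x)^2\ge c.$$

*Proof:* We take $L\ge50$. Let $o_1=o$, $o_2=o+(20s,0)$, and $X_i=s^{-15/8}\sum_{y\in B_s(o_i)}h_y$. By (F3), $\mathbf{Var}\,X_i\le C$ and

$$c\le\mathbf{Cov}(X_1,X_2)=\sum_x\mathbf E[\Delta_xX_1\,\Delta_xX_2].$$

Every site is at distance at least $10s$ from one of the two centers. By Cauchy–Schwarz, for one of the indices $i$ and an absolute $c_1>0$,

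$$\sum_{x:\ |x-o_i|\ge10s}\mathbf E(\Delta_xX_i)^2\ge c_1.\tag{11}$$

For $k\ge0$, put $t=2^ks$ and consider the shell $10t\le|x-o_i|<20t$. Let $x$ lie in this shell, and let $y\in B_s(o_i)$ come after $x$. Given $\mathcal F_x$ and all spins outside $B_t(x)\cup B_t(y)$, the spins $h_x,h_y$ are independent. As the outside spins vary, the conditional mean of $h_x$ varies by at most $2\omega_t(x)$. That of $h_y$ varies by at most $Ct^{-1/8}$, by (F1), the Griffiths inequality and (F3). Sites $y$ before $x$ contribute no covariance. Summing over $y$ gives

$$|\mathbf{Cov}(h_x,X_i\mid\mathcal F_x)|\le C\,2^{-k/8}\omega_t(x).\tag{12}$$

By (10) and Lemma 3, the $k$-th shell contributes at most $C2^{-k/4}$ to (11). Hence, for an absolute $k_0$, the shells with $k<k_0$ contribute at least $c_1/2$. On those shells, apply (10), (12) and $\omega_t\le\omega_s$. The lemma follows with $L=20\cdot2^{k_0}+50$. ∎

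### B. Transmission of Influence to Distant Sites.

We use a two-copy percolation representation, essentially that of [15], [16]. Let $\mathbf h,\mathbf h'$ be independent images, possibly with some spins prescribed. Mark each edge independently with probability $1-e^{-4\beta_c}$. Call an edge *open* if it is marked and both its endpoints have $(h,h')=(+,-)$. Open edges are increasing functions of $\mathbf h$, $-\mathbf h'$ and the marks, so they are positively associated. Write $\leftrightarrow$ for connection by open edges.

Given $\mathbf h+\mathbf h'$, the field $q=(\mathbf h-\mathbf h')/2$ is a zero-field Ising model with coupling $2\beta_c$ on the set where the copies disagree. The open clusters are its random-cluster components of sign $+$. Suppose that both copies have the same prescribed spins $\eta$. Computing the mean of $q_xq_y$, for $x\ne y$, gives

$$\mathbf{Cov}(h_x,h_y\mid\eta)=4\Pr[x\leftrightarrow y].\tag{13a}$$

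If we also prescribe $(h,h')=(+,-)$ on a set $V$, computing the mean of $q_x$ gives

$$\pi(h_x=+\mid\eta,+_V)-\pi(h_x=+\mid\eta,-_V)=\Pr[x\leftrightarrow V].\tag{13b}$$

If no spins inside $B_s(x)$ are prescribed, then (13b), monotonicity and (F3) give

$$\Pr[x\leftrightarrow\Lambda\setminus B_s(x)\mid\text{both copies outside }B_s(x)]\le Cs^{-1/8}.\tag{14}$$

We also need open circuits. If $B_{8r+1}(x)\subset\Lambda$ and no spins are prescribed, then

$$\Pr[\text{an open circuit in }B_{4r}(x)\setminus B_{2r}(x)\text{ surrounds }x]\ge c.\tag{15}$$

Estimates of this kind are proved in [15]; we include a short derivation. Take $|x-y|=6n$, far from the boundary of a large lattice. By (13a) and (F3), $\Pr[x\leftrightarrow y]\ge cn^{-1/4}$. Condition on everything outside $B_n(x)\cup B_n(y)$, and apply (14) in both boxes. It follows that, with probability at least $c$, an open path outside the boxes joins a neighbor of one to a neighbor of the other.

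Such a path crosses one of four $2n\times8n$ rectangles the short way. Let the lattice increase to $\mathbb Z^2$. By symmetry and (F4), long crossings have probability at least $c$, and positive association joins them into a circuit. Lemma 1, applied to both copies, transfers this bound from the plane to $\Lambda$. For bounded $r$, (15) is immediate because each local configuration has probability bounded below.

**Lemma 6:** *If $d=|x-y|>4r$ and $B_{2d}(x)\subset\Lambda$, then*

$$\mathbf{Cov}(h_x,h_y\mid\mathcal G_x)\ge c\,r^{1/8}d^{-1/4}\,\mathbf E[\omega_{4r}(x)\mid\mathcal G_x].$$

*Proof:* First prescribe no spins. Let $\mathcal A$ be the event that an open path outside $B_{2r}(x)$ joins $y$ to a neighbor of that box. By (F3), (13a) and (14),

$$cd^{-1/4}\le\Pr[x\leftrightarrow y]\le Cr^{-1/8}\Pr[\mathcal A].$$

Let $\mathcal E$ be the event that $y$ is connected to a circuit as in (15). It occurs whenever both $\mathcal A$ and the event in (15) occur. By positive association,

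$$\Pr[\mathcal E]\ge c\,r^{1/8}d^{-1/4}.$$

Now prescribe the given spins on $W_r(x)$ in both copies. The event $\mathcal E$ depends only on spins and marks outside $B_{2r}(x)$. By Lemma 1, its probability decreases by at most a factor $\rho^2$.

On $\mathcal E$, the site $y$ is connected to the outermost open circuit $\Gamma$ around $x$ in the annulus. Condition on $\Gamma$ and on the spins and marks on and outside it. Inside, the two copies are independent, with boundary conditions $+$ and $-$. Apply (13b), and then Lemma 2 with $D$ the set of sites strictly inside $\Gamma$. The conditional probability of $x\leftrightarrow\Gamma$ is at least $\mathbf E[\omega_{4r}(x)\mid\mathcal G_x]$. Equation (13a) completes the proof. ∎

### C. The Error of an Arbitrary Mesh.

Let $P$ be any mesh of range $r$, and let $\bar\tau_x$ be the point of $I_r(x)$ nearest to $\tau_x$. For $R=\ell r$, with $\ell$ a positive integer, define

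$$\Xi_o=\sum_{x\in B_R(o)}\operatorname{dist}\big(\bar\tau_x,I_R(x)\big)^2.$$

This depends only on the spins in $B_{2R}(o)$. Since $m_x\in I_R(x)\subset I_r(x)$,

$$|\bar\tau_x-m_x|-\omega_R(x)\le\operatorname{dist}\big(\bar\tau_x,I_R(x)\big)\le\min\{|\tau_x-m_x|,\ \omega_r(x)\}.\tag{16}$$

**Lemma 7:** *There is an absolute $\ell$ such that $\pi(\Xi_o\ge1/2)\ge c$ whenever $B_{11R}(o)\subset\Lambda$.*

*Proof:* All sums over $x$ run over $B_R(o)$. Take $\ell\ge4L$. Until $\ell$ is fixed, constants do not depend on it.

Put $a_x=\mathbf E[\omega_{4r}(x)\mid\mathcal G_x]$. Apply Lemma 5, with $s=4r$, in at least $c\ell^2$ disjoint boxes inside $B_R(o)$. Since $\omega_r(x)$ is $\mathcal G_x$-measurable, Cauchy–Schwarz and Lemma 3 give

$$c\ell^2\le\sum_x\mathbf E\,\omega_{4r}(x)^2\le\sum_x\mathbf E[\omega_r(x)a_x]\le C\ell\Big(\sum_x\mathbf E\,a_x^2\Big)^{1/2}.$$

Thus $\sum_x\mathbf E\,a_x^2\ge c\ell^2$.

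Let $o'=o+(3R,0)$ and $Y=R^{-15/8}\sum_{y\in B_R(o')}h_y$. By (F3), $\mathbf E\,Y^2\le C$. The relevant distances $|x-y|$ lie between $R$ and $5R$, so Lemma 6 gives $\mathbf{Cov}(h_x,Y\mid\mathcal G_x)\ge c\ell^{-1/8}a_x$. Together with (10), this yields

$$\sum_x\mathbf E\big[\mathbf{Cov}(h_x,Y\mid\mathcal G_x)^2\big]\ge c\ell^{7/4},\qquad\sum_x\mathbf E\big[\mathbf{Cov}(h_x,Y\mid\mathcal F_x)^2\big]\le C.\tag{17}$$

The two covariances are related by

$$\mathbf{Cov}(h_x,Y\mid\mathcal G_x)=\mathbf E[\mathbf{Cov}(h_x,Y\mid\mathcal F_x)\mid\mathcal G_x]+2\,\mathbf{Cov}(m_x,Y\mid\mathcal G_x).$$

By Lemma 1, $\mathbf E[Y^2\mid\mathcal G_x]\le\rho\,\mathbf E\,Y^2\le C$. The square of the last term is therefore at most $C\,\mathbf{Var}(m_x\mid\mathcal G_x)$. Since $\bar\tau_x$ is $\mathcal G_x$-measurable, (17) implies

$$\sum_x\mathbf E(m_x-\bar\tau_x)^2\ge\sum_x\mathbf E\,\mathbf{Var}(m_x\mid\mathcal G_x)\ge c\ell^{7/4}-C.$$

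Lemma 3 gives $\sum_x\mathbf E\,\omega_R(x)^2\le b$. By the left inequality in (16), $\mathbf E\,\Xi_o\ge c\ell^{7/4}-C$. Fix $\ell$ so that this is at least 1. The right inequality in (16), together with (8), gives $\mathbf E\,\Xi_o^2\le C\ell^4$. The Paley–Zygmund inequality finishes the proof. ∎

The errors in separate boxes accumulate, which gives our second result.

**Theorem 2:** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\pi$ be critical, and let $\min(M,N)\ge C_0r$. For every scan and every Markov mesh $P$ of range $r$,*

$$\mathbf E_P[w^{3/4}]\le\exp\{-c_0MN/r^2\}.\tag{18}$$

*Consequently, for every $K\ge1$,*

$$\Pr[Z_P(K)\ge Z/2]\le2K^{1/4}\exp\{-c_0MN/r^2\}.\tag{19}$$

*Proof:* Take $C_0=23\ell$. Then $\Lambda$ contains at least $cMN/r^2$ disjoint boxes $B_{11R}(o)$. By Lemmas 1 and 7,

$$\mathbf E[e^{-\Xi_o/2}\mid\text{spins outside }B_{4R}(o)]\le1-c$$

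for each of them. Integrating out one box at a time, and using (16), we obtain

$$\mathbf E\exp\Big\{-\frac12\sum_{x\in\Lambda}(m_x-\tau_x)^2\Big\}\le\exp\{-cMN/r^2\}.$$

The Hellinger affinity $\gamma_x(-1/2)$ is at most $\exp\{-(m_x-\tau_x)^2/2\}$. Hence (3), with $u=-1/2$, gives (18). Finally,

$$(Z_P(K)/Z)^{3/4}\le K^{-3/4}\sum_{k=1}^Kw(\mathbf H_k)^{3/4},$$

so (19) follows from Markov's inequality. ∎

## 5. Consequences and Comparisons

### A. The Best Complexity Coefficient.

Jensen's inequality gives $-4\ln\mathbf E_P[w^{3/4}]\le\mathbf E[\ln w]\le\ln\mathbf E_P[w^2]$. Theorems 1 and 2 therefore combine as follows.

**Theorem 3:** *For the critical GRF, every scan, and $1\le r\le\min(M,N)/C_0$,*

$$\frac c{r^2}\le\inf_PD_{KL}(\pi,P)\le\inf_PD_{IS}(\pi,P)\le\frac C{r^2},\tag{20}$$

*where the infima run over meshes of range $r$ for that scan.*

Thus $P_r^{**}$ with the raster scan is within a constant factor of the best mesh of the same range under any scan.

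By (9) and Chebyshev's inequality, $\lceil e^{Cn_r}/(\xi\varepsilon^2)\rceil$ samples give relative error at most $\varepsilon$ with confidence $1-\xi$. This applies to both partition functions in the likelihood of a noisy admissible image, uniformly in the observation. Under the hypotheses of Theorem 2, (19) shows that $e^{\Omega(MN/r^2)}$ samples are needed even for accuracy within a factor of two at fixed confidence. In particular, for a critical $N\times N$ image, estimator (2) can succeed with polynomially many samples if and only if $r=\Omega(N/\sqrt{\ln N})$.

### B. Entropy and Context Coding.

Consider the critical Ising model on $\mathbb Z^2$ with the raster scan. Let $H_r$ be the entropy of one spin given the earlier spins within distance $r$, and let $H_\infty$ be the entropy per site. On a finite lattice, $MN\,D_{KL}(\pi,P_r^*)$ is the sum of the window conditional entropies minus the entropy of the image. Letting $M=N\to\infty$ in Theorems 1 and 2 gives

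$$c/r^2\le H_r-H_\infty\le C/r^2\qquad(r\ge1).$$

This is the redundancy per pixel of the best ideal arithmetic coder whose context is that window.

### C. Interpolating from a Mesh.

The Generalized Algorithm [B-2] of [1] joins a mesh to the GRF through the laws $\pi_t\propto P^{1-t}A^t$. Let $\pi$ be admissible, take $P=P_r^{**}$, and put $n=n_r$. For each $l=0,\dots,n-1$, average $(A/P)^{1/n}$ over $K$ samples from $\pi_{l/n}$, all samples being independent. The product of these averages is an unbiased estimator of $Z$.

We bound its variance by the usual calculation for products [17]. The function $\phi(t)=\ln\mathbf E_P[w^t]$ is convex and vanishes at 0 and 1. One sample at stage $l$ has relative variance $e^{\delta_l}-1$, where

$$\delta_l=\phi\big(\tfrac{l+2}n\big)-2\phi\big(\tfrac{l+1}n\big)+\phi\big(\tfrac ln\big)\ge0.$$

By telescoping, convexity and (9),

$$\sum_l\delta_l=\phi(1+1/n)-\phi(1/n)\le\frac{\phi(2)+\phi(-1)}n\le C.$$

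The product therefore has relative variance $\prod_l\big(1+(e^{\delta_l}-1)/K\big)-1\le C/K$. A total of $O(n_r/(\xi\varepsilon^2))$ samples suffices. As in [1], this count assumes that samples from the intermediate Gibbs laws are available. It is not a bound on running time.

## 6. Conclusions

For critical Ising images that are large compared with $r$, the best Markov mesh of range $r$ has a complexity coefficient of order $r^{-2}$, under every deterministic scan. Explicit local meshes attain this rate. Their guarantee persists for weaker ferromagnetic couplings and arbitrary memoryless observations. The exponent 2 counts the boxes of side $r$ in the image: each box contributes a bounded error, and at criticality a fixed amount per box is unavoidable on average.

The lower bound concerns meshes whose memory is limited by distance. We have not treated scans that adapt to the image, meshes with hidden variables, or meshes that consult a few distant sites.
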